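\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,esint}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\by}{\bar{y}}
\newcommand{\ep}{\epsilon}
\allowdisplaybreaks

\begin{document}

\title[The Spinodal Barrier in the OCP for the CH Equation]
{The Spinodal Barrier in Optimal Control of the Cahn-Hilliard Equation with Vanishing Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{49J20, 35B25, 35K35, 35R60, 93C73}
\keywords{Optimal control problem, Cahn-Hilliard equation, Spinodal decomposition, Open-loop control, Vibrational control.}

\begin{abstract}
This paper determines how well a concentration profile can be tracked by an open-loop distributed control of the Cahn-Hilliard (CH) equation on the unit interval or square. The initial state is smooth, and the control is disturbed by a nondegenerate Gaussian field whose amplitude may be any power $\ep^m$, $m\geq4$, of the interface width. Let $\ep$ and the regularization parameter $\lambda$ tend to zero with $\lambda\geq\ep^{4-\alpha}$ for some $\alpha>0$. We prove that for every square integrable target $\hy$ the optimal expected cost converges to $\frac12\iint(1/\sqrt3-|\hy|)_+^2$. Without noise, or with feedback, the limit is zero. The exponent $4$ is sharp: for nonnegative targets in the spinodal interval and $\lambda\ll\ep^4$, an oscillating open-loop control does strictly better.
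\end{abstract}

\maketitle

\section{Introduction}\label{intro}
We study the distributed optimal control problem (OCP)
\begin{equation}\label{OCP}
V_\sigma(\ep,\lambda)=\inf_{u\in L^2(Q)}\left\{\frac12\,\E\int_0^T\!\!\int_\Omega (y-\hy)^2\,dx\,dt+\frac\lambda2\int_0^T\!\!\int_\Omega u^2\,dx\,dt\right\},
\end{equation}
in which the state obeys the Cahn-Hilliard (CH) equation
\begin{equation}\label{CH}
\begin{cases}
y_t=\Delta f(y)-\ep^2\Delta^2y+u+\sigma\xi, & (x,t)\in Q=\Omega\times(0,T),\\
\partial_\nu y=0=\partial_\nu(\Delta y), & (x,t)\in\partial\Omega\times(0,T),\\
y(x,0)=y_0(x).
\end{cases}
\end{equation}
Here $\Omega=(0,1)^d$ with $d=1,2$, $f(y)=y^3-y$, the initial state $y_0$ is smooth and $\hy\in L^2(Q)$ is the target. The control $u$ is deterministic: it is computed in advance and then applied. The Gaussian field $\sigma\xi$ represents the error with which it is applied. For $\sigma=0$ this is the problem discretized by Garai and Mandal \cite{GM}. Their purpose was to influence phase separation and to reach prescribed profiles. They observed that the quality of tracking depends on $\ep$, on $\lambda$ and on the target. We ask which profiles can be reached when $\ep$ is small.

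The CH equation \cite{CahnHilliard} models phase separation in a binary mixture, with interfaces of width $\ep$. Constant states in the spinodal interval
\[
(-y_*,y_*)=\{f'<0\},\qquad y_*=1/\sqrt3,
\]
are unstable at a rate of order $\ep^{-2}$ \cite{Cahn}. The escape from such states is analyzed in \cite{MW,BMW}, and the limit $\ep\to0$ for well-prepared data in one dimension in \cite{BBMN}. The instability is no obstacle to tracking when $\sigma=0$. Every smooth function solves the equation with a control that is bounded uniformly in $\ep$, so $V_0(\ep,\lambda)\to0$ as $\lambda\to0$.

Our main result shows that an extremely small disturbance changes this limit, and identifies the new one. Let $\xi$ be nondegenerate in the sense of \eqref{noise}, let $0<\alpha\le1$, and let
\begin{equation}\label{regime}
\ep\to0,\qquad \lambda\to0,\qquad \lambda\geq\ep^{4-\alpha},\qquad \exp(-\ep^{-\alpha/2000})\leq\sigma\leq\ep^4 .
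\end{equation}
Then, for every target (Theorem \ref{thm_main}),
\begin{equation}\label{barrier}
V_\sigma(\ep,\lambda)\longrightarrow V_*:=\frac12\int_0^T\!\!\int_\Omega\big(y_*-|\hy|\big)_+^2\,dx\,dt .
\end{equation}
In this regime a profile can therefore be tracked if and only if it avoids the spinodal interval almost everywhere. Metastable values $y_*\leq|\hy|<1$ and arbitrary changes of sign are allowed. The lower bound applies in particular to the optimal controls of the noise-free problem.

The barrier $V_*$ depends on both the lack of feedback and the size of the control. A linear feedback law recovers the noise-free cost (Theorem \ref{thm_feedback}). If $0\leq\hy\leq y_*$, $\hy\not\equiv y_*$ and $\lambda\le c_0\ep^4$ with $c_0$ small, an open-loop control that oscillates in space and time has cost strictly below $V_*$ (Theorem \ref{thm_osc}). So the exponent $4$ in \eqref{regime} is sharp.

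We now describe earlier work on control of the CH equation. Existence and optimality conditions are treated in \cite{HW,CS}, and global controllability in \cite{HMT}. Scarpa \cite{Scarpa} studies optimal control of a stochastic CH equation. Stabilizing feedback laws are constructed in \cite{BCGM,AFR,EFKR}, and Theorem \ref{thm_feedback} is an elementary result of that kind, included for comparison. These works concern a fixed interface width. For the Allen-Cahn equation, Chrysafinos and Plaka \cite{CP} obtain estimates that are polynomial in $1/\ep$ by means of a spectral estimate, which excludes the instability considered here. We know of no earlier determination of the limiting open-loop cost.

The proof of \eqref{barrier} has two main difficulties. First, the controls may have size almost $\ep^{-2}$, and the cost bounds the state only in $L^2$, so the global energy estimate does not make the dissipation small on the scale of the interfaces. We use a nonlinear function of a weighted local energy to show that the state is nevertheless almost stationary on most small boxes. There an instability would amplify the noise. The principle that dissipation forces local stationarity is familiar for extended gradient systems \cite{GS}. Second, a bounded control that changes the sign of the state along a smooth profile crosses the spinodal interval, where the outcome is random. We confine the damage by protective layers and a regularity estimate that is uniform in $\ep$. That estimate follows the excess decay method of partial regularity theory \cite{Evans}. The oscillating control is an instance of vibrational control \cite{Meerkov}.

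Section \ref{Section2} fixes the notation and defines three control strategies. Section \ref{Section3} contains the theorems and their proofs. In Section \ref{Section4} we evaluate the barrier for some targets.

\section{Notation and Control Strategies}\label{Section2}
Functions on $\Omega$ are extended by even reflection to $2$-periodic functions, which encodes the boundary conditions. A function is called smooth if this extension is smooth. The data $T$, $y_0$, $\hy$ and the law of $\xi$ are fixed. Constants $C,c>0$ do not depend on $\ep,\lambda,\sigma$. We write $\|\cdot\|$ for the $L^2$-norm in space and $\|\cdot\|_Q$ for the norm of $L^2(Q)$. For $z$ of mean zero we put $\|z\|_{-1}=\|\nabla\Delta^{-1}z\|$, with inner product $(\cdot,\cdot)_{-1}$, so that $\|z\|^2\leq\|z\|_{-1}\|\nabla z\|$. Balls are denoted by $B_r(x)$ and averages by $\fint$. Finally,
\[
P_r(x,t)=B_r(x)\times(t-r^2,t),\qquad F(y)=\tfrac14(y^2-1)^2,\qquad W(v)=v^2+v^4 .
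\]

Throughout, $\xi$ is a centered Gaussian random element of $L^2(Q)$. We assume that it is \emph{nondegenerate}: its Cameron-Martin space contains $C_c^\infty(Q)$, and for some integer $p$ the Cameron-Martin norm satisfies
\begin{equation}\label{noise}
|v|_\xi\leq C\|v\|_{H^p(Q)},\qquad v\in C_c^\infty(Q).
\end{equation}
An example is $\xi=(1-\Delta_{x,t})^{-p/2}\dot w$ with $p\geq2$, where $\dot w$ is white noise on $Q$ and $\Delta_{x,t}$ is the Neumann Laplacian. For $v\ne0$ as in \eqref{noise} one has \cite{Bogachev}
\begin{equation}\label{split}
\xi=\xi'+\Gamma\,v/|v|_\xi,\qquad \Gamma\ \text{standard normal and independent of }\xi'.
\end{equation}

For every source $g=u+\sigma\xi\in L^2(Q)$, the standard Galerkin argument (see \cite{EZ}) gives a unique solution $y\in L^2(0,T;H^4)\cap H^1(0,T;L^2)\subset C([0,T];H^2)$. It depends continuously on $g$, and $y(t)$ depends only on the source before time $t$. Let $\mu=f(y)-\ep^2\Delta y$ and $E=\int_\Omega(1+\frac{\ep^2}2|\nabla y|^2+F(y))$. Then
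$E'+\|\nabla\mu\|^2=\int_\Omega g\mu\leq C\|g\|(\|\nabla\mu\|+E^{3/4})$, whence $\sup_tE\le C(1+\|g\|_Q^4)$ and $\|y\|_Q\leq C(1+\|g\|_Q)$. By Fernique's theorem, the complement of the event
\begin{equation}\label{good}
\|\xi\|_Q\leq\ep^{-1/2}
\end{equation}
has probability at most $Ce^{-c/\ep}$. It thus contributes $o(1)$ to the cost whenever $\sigma\le1$ and $\|u\|_Q\leq C\ep^{-2}$.

A smooth reference state $\by$ with $\by(0)=y_0$ determines the control
\begin{equation}\label{ref}
u=\by_t-\Delta f(\by)+\ep^2\Delta^2\by .
\end{equation}
Our first two strategies have this form.

Put $\hy_*=\max(\hy,y_*)$ where $\hy\geq0$ and $\hy_*=\min(\hy,-y_*)$ where $\hy<0$, so that $V_*=\frac12\|\hy_*-\hy\|_Q^2$. Let $M_0=\max(2,\|y_0\|_\infty)$ and $\gamma>0$. Choose a finite union $D\subset Q$ of disjoint closed boxes, a compact set $D'$ in its interior and a smooth function $\by$ on $D$ such that
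\begin{gather*}
|\by|>y_*\ \text{on }D,\qquad |\by|=2\ \text{on }D\setminus D',\\
\|\by-\hy_*\|_{L^2(D)}+\big\||\hy_*|+M_0\big\|_{L^2(Q\setminus D)}\leq\gamma .
\end{gather*}
To do so, approximate $\hy_*$ by constants of modulus greater than $y_*$ on boxes that almost fill $Q$. Near the boundary of each box, join the constant to $2$ or $-2$ according to its sign. Given $\kappa>0$, extend $\by$ smoothly to $\overline Q$ so that $\by(0)=y_0$ and, outside $D$, one has $|\by|\leq M_0$ and $\by=2$ except on a set of measure at most $\kappa$. This set consists of an initial layer and thin collars around the boxes. Then $\|\by-\hy_*\|_Q\leq\gamma$. We call the resulting layered control \eqref{ref} $\textbf{C}1$. It is bounded in $L^\infty(Q)$ uniformly in $\ep\le1$.

Next, for small $\delta>0$ define
\begin{equation}\label{pattern}
\begin{gathered}
a(x,s)=\tfrac12\cos s+\delta\,b(s)\omega(x)-\frac{\delta^2}{32},\qquad \omega(x)=\sum_{j=1}^d\cos\frac{x_j}2,\\
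b(s)=-4\sin s-\big(\tfrac14+\tfrac12\cos s\big)(1-\cos s).
\end{gathered}
\end{equation}
Given a small $A>0$, choose $A_\ep\to A$ with $\sqrt{A_\ep}\in2\pi\ep\mathbb Z$ and set
\[
Y(x,t)=y_*\Big(1+A_\ep\,a\big(\sqrt{A_\ep}\,x/\ep,\,A_\ep^2t/\ep^2\big)\Big)^{1/2},\qquad \by=y_0+\chi(t/\ep^2)(Y-y_0).
\]
Here $\chi$ is smooth, $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$. We call the resulting oscillating control \eqref{ref} $\textbf{C}2$. It satisfies $|u|\leq C\ep^{-2}$.

Lastly, let $\bar u\in L^2(Q)$ have the noise-free state $\by$. We call the feedback law
\begin{equation}\label{feedback}
u=\bar u-\ep^{-2}(y-\by)
\end{equation}
$\textbf{C}3$. It is random, and so it is not admissible in \eqref{OCP}.

\section{Convergence of the Optimal Cost}\label{Section3}
\subsection{The lower bound}
Fix $\alpha\in(0,1]$ and $M>0$, let $\ep$ be small, and put
\[
N=\ep^{-\alpha/2000},\qquad \tau=N^6,\qquad R=N^7,\qquad \ell=N^{400}=\ep^{-\alpha/5}.
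\]
We consider deterministic controls and noise levels with
\begin{equation}\label{budget}
\|u\|_Q^2\leq M\ep^{\alpha-4},\qquad \E\|y\|_Q^2\leq M,\qquad e^{-N}\leq\sigma\leq1 .
\end{equation}
We use the stretched variables $x/\ep$, again written $x$, and $s=t/\ep^2$. With $L=1/\ep$, $S=T/\ep^2$ and $\T_L=(\mathbb R/2L\mathbb Z)^d$, the equation on $\T_L\times(0,S)$ reads
\[
y_s=\Delta\mu+g,\qquad \mu=f(y)-\Delta y,\qquad g=\ep^2(u+\sigma\xi).
\]
Let $\M$ denote the expectation of the average over $(0,L)^d\times(0,S)$. Then \eqref{budget} gives $\M[y^2]\leq C$ and $\M[g^2]\leq C\ep^\alpha$.

The energy density $e=\frac12|\nabla y|^2+F(y)$ satisfies, for every smooth weight $w(x)$,
\begin{equation}\label{localenergy}
\begin{aligned}
\frac d{ds}\int we+\int w|\nabla\mu|^2={}&\int\big(\nabla(\nabla w\cdot\nabla y)-\mu\nabla w\big)\cdot\nabla\mu\\
&+\int(w\mu-\nabla w\cdot\nabla y)g .
\end{aligned}
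\end{equation}
For concentric balls $B_1\subset B_2$, let $\eta\in C_c^\infty(B_2)$ be a cutoff equal to $1$ on $B_1$, and put $m=\int\eta^4(1+e)\geq1$. At each time we have
\begin{equation}\label{elliptic}
\begin{aligned}
\|\mu\|_{L^2(B_2)}&\leq C\big(m^{3/4}+\|\nabla\mu\|_{L^2(B_2)}\big),\\
\|\eta^3\nabla^2y\|^2&\leq C\big(m+m^{1/2}\|\nabla\mu\|_{L^2(B_2)}\big).
\end{aligned}
\end{equation}
For the first bound, test $\mu=f(y)-\Delta y$ with a bump function in $B_1$ and use Poincar\'e's inequality. For the second, test $(-\Delta+f'(y))\partial_iy=\partial_i\mu$ with $\eta^6\partial_iy$ and use $f'\geq-1$.

Call a point $(x_0,s_0)$ \emph{quiet} if $B_{3R}(x_0)\subset(0,L)^d$, $0<s_0<S-\tau$ and
\begin{equation}\label{quiet}
\int_{B_{3R}(x_0)}|\nabla\mu(s_0)|^2+\int_{s_0}^{s_0+\tau}\!\!\int_{B_{3R}(x_0)}\big(|\nabla\mu|^2+g^2\big)\leq N^{-300}.
\end{equation}

\begin{lemma}[Most points are quiet]\label{lem_quiet}
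Under \eqref{budget}, $\M[\mathbf 1_{\{\text{not quiet}\}}]\leq C/N$.
\end{lemma}
\begin{proof}
On $\T_L$ let $\Theta=\ell^2+\sum_jL^2\sin^2(\pi x_j/2L)$, which is comparable to $\ell^2+\operatorname{dist}(x,0)^2$. Let $\rho=c_\ell\Theta^{-2}$ have integral one. Then $c_\ell$ is comparable to $\ell^{4-d}$, and since $d\leq2$,
\begin{equation}\label{rho}
|\nabla\rho|+|\nabla^2\rho|\leq\frac{C\rho}{\Theta^{1/2}},\qquad \frac\rho\Theta\leq\frac C\ell\rho^{3/2},\qquad \int\rho\,\Theta\leq C\ell^2\log L .
\end{equation}
Define $\cE=\rho*(1+e)\geq1$. We first show that
\begin{equation}\label{halfmoment}
\M[\cE^{1/2}]\leq C .
\end{equation}
Let $\widehat\rho(k)=\int\rho\cos(k\cdot x)$. Let $\mathcal K$ be the Fourier multiplier $(1-\widehat\rho(k))/|k|^2$, taken to be zero at $k=0$. By \eqref{rho}, $0\leq\mathcal K\leq C\ell^2\log L$. Testing the equation with $\mathcal Ky$ gives
\[
\M[\mu(y-\rho*y)]\leq C\ell^2\log L\,\big(S^{-1}+\ep^{\alpha/2}\big)\leq C .
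\]
Since $|\widehat\rho(k)|\leq C/|k|$, we have $|k|^2(1-\widehat\rho(k))\geq\frac12|k|^2-C$. Put $O(x)=\int\rho(x-x')|y(x)-y(x')|^4dx'$. Symmetrization gives $\int y^3(y-\rho*y)\geq\frac18\int O$. Together with $\M[y^2]\le C$, these facts yield $\M[|\nabla y|^2+O]\leq C$. As $\rho*y^4\leq8(y^4+O)$, we have $\cE^{1/2}\leq C(1+y^2+O+\rho*|\nabla y|^2)$, and \eqref{halfmoment} follows.

Next take for $w$ in \eqref{localenergy} a translate of $\rho$. By \eqref{rho} and Young's inequality,
\[
\cE_s+\tfrac12\rho*|\nabla\mu|^2\leq C\frac\rho\Theta*\big(\mu^2+|\nabla y|^2+|\nabla^2y|^2\big)+CG,\qquad G=(\rho\Theta)*g^2 .
\]
Here $\M[G]\leq C\ell^2\ep^\alpha\log L\leq C/\ell$. Cover the torus by unit balls whose doubles have bounded overlap. Let $m_j$ be their energies as in \eqref{elliptic}, and let $\rho_j$ be the values of the translate of $\rho$ at their centers. By \eqref{elliptic} and \eqref{rho}, the first term on the right is at most
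\[
\frac C\ell\sum_j(\rho_jm_j)^{3/2}+\frac C{\ell^2}\rho*|\nabla\mu|^2\leq\frac C\ell\cE^{3/2}+\frac14\rho*|\nabla\mu|^2 .
\]
Dividing by $\cE^{3/2}$, we obtain
\begin{equation}\label{renormalized}
-2\big(\cE^{-1/2}\big)_s+\tfrac14\cE^{-3/2}\rho*|\nabla\mu|^2\leq C(\ell^{-1}+G).
\end{equation}
Since $|\nabla\cE|\leq C\cE/\ell$, the function $\cE$ changes by a bounded factor over distances of order $\ell$. In particular $\rho*\cE^{-3/2}\geq c\,\cE^{-3/2}$. Averaging \eqref{renormalized} and using $0<\cE^{-1/2}\leq1$ therefore gives
\begin{equation}\label{dissipation}
\M\big[\cE^{-3/2}|\nabla\mu|^2+g^2\big]\leq C/\ell .
\end{equation}

We now apply Markov's inequality with respect to $\M$. Outside a set of measure $C/N$, the point $(x_0,s_0)$ satisfies the two geometric conditions, $\cE(x_0,s_0)\leq N^2$, and $\int_{s_0}^{s_0+\tau}G(x_0,s)\,ds\leq N^{-2}$. At such a point \eqref{renormalized} gives $\cE(x_0,s)^{-1/2}\geq1/(2N)$ for $s_0\leq s\leq s_0+\tau$. Hence $\cE\leq CN^2$ on the whole cylinder. The left side of \eqref{quiet} is then at most $CN^3$ times the same expression with $|\nabla\mu|^2$ replaced by $\cE^{-3/2}|\nabla\mu|^2$. By \eqref{dissipation}, that expression has mean at most $CR^d\tau/\ell\leq CN^{-380}$. One more use of Markov's inequality finishes the proof.
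\end{proof}

Fix $\varphi_0\in C_c^\infty(B_1)$ with $\int\varphi_0=0$ and $\int\varphi_0^2=1$, and put $\varphi(x)=N^{-d/2}\varphi_0(x/N)$. Fix also $0\leq\vartheta\in C_c^\infty(0,1)$ with integral one. In the next two lemmas we move the point under consideration to $(0,0)$ and write $K=(-R,R)^d$.

\begin{lemma}[Quiet states are almost stationary]\label{lem_frozen}
Suppose that $(0,0)$ is quiet and $\int\varphi^2y(0)^2\leq\frac13$. Put $n(s)=\|\nabla\mu(s)\|_{L^2(B_{3R})}$. Then for $0\leq s\leq\tau$,
\begin{gather*}
\|y(s)\|_{H^1(K)}\leq CR,\qquad \|y(s)\|_{L^\infty(K)}\leq C(1+n(s))^{1/4},\\
\|y(s)-y(0)\|_{L^\infty(K)}\leq CN^{-24}(1+n(s))^{5/12}.
\end{gather*}
\end{lemma}
\begin{proof}
Write the mean of $\mu(0)$ over $B_{3R}$ as $\beta^3$, and put $v=y(0)-\beta$. Poincar\'e's inequality gives $\|\mu(0)-\beta^3\|_{L^2(B_{3R})}\leq1$. Uniformly in $\beta$,
\[
(f(\beta+v)-\beta^3)v=v^2(v^2+3\beta v+3\beta^2)-v^2-\beta v\geq cv^4-C .
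\]
Take a unit ball centered in $K$, and test $-\Delta v+f(\beta+v)-\beta^3=\mu(0)-\beta^3$ with $\eta^4v$. This yields $\int\eta^4(|\nabla v|^2+v^4)\leq C$. Hence $\int\varphi^2v^2\leq C$, and the hypothesis forces $|\beta|\leq C$. So $m(0)\leq C$ for every such ball.

By \eqref{localenergy} with $w=\eta^4$ and by \eqref{elliptic}, $m'\leq C(n+\|g\|_{L^2(B_2)})(m+n)$. Gronwall's inequality and \eqref{quiet} give $m\leq C$ on $[0,\tau]$. Consequently
\[
\|y\|_{H^1(B_1)}\leq C,\qquad \|y\|_{H^2(B_1)}\leq C(1+n)^{1/2}.
\]
The equation and \eqref{quiet} also give $\|y(s)-y(0)\|_{H^{-1}(B_1)}\leq C\tau^{1/2}N^{-150}=CN^{-147}$. The lemma follows from the interpolation inequalities
\[
\|z\|_{L^\infty}\leq C\|z\|_{H^1}^{1/2}\|z\|_{H^2}^{1/2}\leq C\|z\|_{H^{-1}}^{1/6}\|z\|_{H^2}^{5/6}\qquad\text{on }B_1 .\qedhere
\]
\end{proof}

The next lemma requires no boundary condition. This matters because we know nothing about the state outside a quiet cylinder.

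\begin{lemma}[Amplification]\label{lem_amp}
Let $a_0(x)$ and $a_1(x,s)$ satisfy $-1\leq a_0\leq C_0$ on $K$ and
\[
\int|\nabla\varphi|^2+a_0\varphi^2\leq-\frac1N,\qquad \int_0^\tau\|a_1-a_0\|_{L^\infty(K)}^2\,ds\leq N^{-36}.
\]
Let $\beta\in\mathbb R$, and let $z\in L^2(0,\tau;H^4(K))\cap H^1(0,\tau;L^2(K))$ satisfy
\[
z_s+\Delta^2z-\Delta(a_1z)=\beta\vartheta(s)\varphi(x),\qquad z(0)=0,\qquad \sup_s\|z(s)\|_{H^1(K)}\leq C_0R .
\]
Then $|\beta|\leq e^{-N^2/3}$, provided $N$ is large in terms of $C_0$.
\end{lemma}
\begin{proof}
Identify $K$ with the torus $\T_R$. Let $w$ be the weak solution on $\T_R$ of $w_s+\Delta^2w-\Delta(a_1w)=\vartheta\varphi$ with $w(0)=0$. It has mean zero. We first show that $w$ grows, and then compare $z$ with $\beta w$.

Consider the form $\mathcal Q(v)=\int|\nabla v|^2+a_0v^2$ on functions of mean zero. It has eigenfunctions $e_j$, orthonormal for $(\cdot,\cdot)_{-1}$, with eigenvalues $\nu_j$. Since $\mathcal Q(v)\geq\|\nabla v\|^2-\|v\|^2$, we have $\nu_j\geq-\frac14$, and at most $CR^d\leq CN^{14}$ eigenvalues are negative. If $\nu_j<0$, then $\|e_j\|^2\leq\|\nabla e_j\|\leq\|e_j\|$, so $\|e_j\|\leq1$.

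Put $\varphi_j=(\varphi,e_j)_{-1}$. Poincar\'e's inequality on $B_N$ gives $\sum\varphi_j^2=\|\varphi\|_{-1}^2\leq CN^2$, while $\sum\nu_j\varphi_j^2\leq-1/N$. Hence some index $i$ satisfies
\[
\nu_i<-N^{-4},\qquad |\varphi_i|\geq cN^{-15/2}.
\]
By the pigeonhole principle there is $r\in[\frac12N^{-4},N^{-4}]$ with $|\nu_j+r|\geq\theta:=cN^{-18}$ for all $j$. The coefficients of $v=e^{-rs}w=\sum v_je_j$ obey
\begin{equation}\label{modes}
v_j'+(\nu_j+r)v_j=e^{-rs}\vartheta\varphi_j-\int(a_1-a_0)ve_j .
\end{equation}
Split $v=v_++v_-$, where $v_+$ contains the modes with $\nu_j+r<0$. Put
\[
X=\sum_j|\nu_j+r|v_j^2,\qquad Z^2=\sup_{[0,\tau]}\|v\|_{-1}^2+\int_0^\tau X\,ds .
\]
We have $\|v\|_{-1}^2\leq X/\theta$ and $\|\nabla v_\pm\|^2\leq X+\|v\|_{-1}\|\nabla v_\pm\|$. Thus $\|\nabla v_\pm\|^2\leq3X/\theta$, and
\begin{equation}\label{vpm}
\|v_\pm\|^2\leq C\min\big\{Z(X/\theta)^{1/2},\,X/\theta\big\}.
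\end{equation}
Multiply \eqref{modes} by $v_j$ and sum over each group of modes. Integrate forward from $0$ for $v_-$ and backward from $\tau$ for $v_+$. With \eqref{vpm} this gives
\[
Z^2\leq C\big(\|v(\tau)\|_{-1}^2+NZ+N^{-18}\theta^{-1/2}Z^2\big).
\]
As $N^{-18}\theta^{-1/2}\leq CN^{-9}$, we get $Z\leq C(\|v(\tau)\|_{-1}+N)$. Now multiply \eqref{modes} for $j=i$ by $e^{(\nu_i+r)s}\leq1$ and integrate. Using \eqref{vpm} again,
\[
e^{-1/4}|\varphi_i|\leq\|v(\tau)\|_{-1}+CN^{-9}Z\leq C\|v(\tau)\|_{-1}+CN^{-8}.
\]
So $\|v(\tau)\|_{-1}\geq cN^{-15/2}$. Since $\|w\|_{-1}\le CR\|w\|$ and $r\tau\geq N^2/2$,
\begin{equation}\label{growth}
\|w(\tau)\|\geq cN^{-15}e^{N^2/2}.
\end{equation}

For the comparison we use exponential weights, as in \cite{Davies}. Suppose that $h_s+\Delta^2h-\Delta(a_1h)=H$ on $\T_R$ and $h(0)=0$. Let $\Phi$ be smooth and periodic with $|\nabla\Phi|+|\nabla^2\Phi|\leq C$. Testing with $e^{2\Phi}h$ gives
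\[
\frac d{ds}\|e^\Phi h\|^2\leq C(1+\|a_1\|_\infty^2)\|e^\Phi h\|^2+C\|e^\Phi H\|_{H^{-2}}^2 .
\]
Therefore $\|e^\Phi h(\tau)\|^2\leq e^{C\tau}\int_0^\tau\|e^\Phi H\|_{H^{-2}}^2ds$.

First take $h=w$, with $\Phi=0$ on $B_{R/4}$ and $\Phi=R$ outside $B_{R/2}$. Since $R=N\tau$, the $L^2$-norm of $w(\tau)$ outside $B_{R/2}$ is at most $1$. Next take $h=\zeta z-\beta w$, where $\zeta\in C_c^\infty(B_R)$ is a cutoff equal to $1$ on $B_{7R/8}$. Then $H=[\Delta^2,\zeta]z-[\Delta,\zeta](a_1z)$ vanishes on $B_{7R/8}$, and $\int_0^\tau\|H\|_{H^{-2}}^2ds\leq CR^2\tau$. Choosing $\Phi=R$ on $B_{R/2}$ and $\Phi=0$ outside $B_{3R/4}$, we get $\|z(\tau)-\beta w(\tau)\|_{L^2(B_{R/2})}\leq1$. Hence $|\beta|(\|w(\tau)\|-1)\leq C_0R+1$, and \eqref{growth} proves the lemma.
\end{proof}

\begin{theorem}[The spinodal barrier]\label{thm_lower}
Let $0<\alpha\leq1$ and $\exp(-\ep^{-\alpha/2000})\leq\sigma\leq1$. For every family of deterministic controls with $\|u\|_Q^2=O(\ep^{\alpha-4})$, the solutions of \eqref{CH} satisfy
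\[
\liminf_{\ep\to0}\tfrac12\,\E\|y-\hy\|_Q^2\geq V_* .
\]
\end{theorem}
\begin{proof}
We may pass to a sequence along which $\E\|y\|_Q^2$ is bounded, so that \eqref{budget} holds. In the stretched variables put
\[
\mathcal Ay(x_0,s_0)=\Big(\int\varphi(x-x_0)^2\,y(x,s_0)^2\,dx\Big)^{1/2}.
\]
Fix a point $(x_0,s_0)$ satisfying the geometric conditions for quietness. Let $\mathcal B$ be the event that it is quiet and $\mathcal Ay(x_0,s_0)^2\leq\frac13-\frac1N$. Apply \eqref{split} to $v=\vartheta(s-s_0)\varphi(x-x_0)$, regarded as a function on $Q$. By \eqref{noise}, $|v|_\xi\leq C\ep^{-2p}$.

Fix $\xi'$, and suppose that two values $\Gamma_1,\Gamma_2$ both lead to $\mathcal B$, with states $y_1,y_2$. Because $u$ is deterministic, the two sources differ by $\beta v$, where $\beta=\ep^2\sigma(\Gamma_1-\Gamma_2)/|v|_\xi$. In particular $y_1(s_0)=y_2(s_0)$. The difference $z=y_1-y_2$ solves the equation of Lemma \ref{lem_amp} with $a_1=y_1^2+y_1y_2+y_2^2-1$. Put $a_0=f'(y_1(s_0))$ and translate $(x_0,s_0)$ to the origin. By Lemma \ref{lem_frozen}, $a_0\leq C$, $\|z\|_{H^1(K)}\leq CR$ and
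\[
\int_0^\tau\|a_1-a_0\|_{L^\infty(K)}^2ds\leq CN^{-48}\int_0^\tau(1+n_1+n_2)^{4/3}ds\leq CN^{-42}.
\]
Moreover $\int|\nabla\varphi|^2+a_0\varphi^2\leq CN^{-2}-3/N\le-1/N$. Lemma \ref{lem_amp} thus gives
\[
|\Gamma_1-\Gamma_2|\leq C\ep^{-2p-2}e^{N-N^2/3}\leq1/N .
\]
By Fubini's theorem, $\mathcal B$ has probability at most $1/N$. With Lemma \ref{lem_quiet} we conclude that $\M[(y_*-\mathcal Ay)_+^2]\leq C/N$.

Return to the original variables, in which $\varphi^2$ becomes a probability kernel of radius $\ep N\to0$. Then $\mathcal A\hy\to|\hy|$ in $L^2(Q)$, and we have shown that $\min(\mathcal Ay,y_*)\to y_*$ in mean square. The triangle inequality gives $\mathcal A(y-\hy)\geq(\min(\mathcal Ay,y_*)-\mathcal A\hy)_+$. Square this inequality and integrate over the points at distance greater than $\ep N$ from $\partial\Omega$. The left side is then at most $\|y-\hy\|_Q^2$, and the expectation of the right side tends to $2V_*$.
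\end{proof}

\subsection{The upper bound}
We work again in the original variables. We shall use the identity
\begin{equation}\label{monotone}
\begin{aligned}
(f(c+v)-f(c))v&=f'(c)v^2+3cv^3+v^4\\
&=v^2\big((v+\tfrac32c)^2+\tfrac34c^2-1\big).
\end{aligned}
\end{equation}
If $|c|\geq\frac54$, this dominates a fixed multiple of $W(v)$, however large $v$ is. This is the role of the layers $|\by|=2$ in $\textbf{C}1$. If only $|c|>y_*$, we control the cubic term by the scaled Sobolev inequality
\begin{equation}\label{cubic}
\int_{B_\ep}|w|v^2\leq C\Big(\fint_{B_\ep}w^2\Big)^{1/2}\int_{B_\ep}\big(\ep^2|\nabla v|^2+v^2\big).
\end{equation}

\begin{lemma}[Excess decay]\label{lem_decay}
Let $I\subset\{|c|>y_*\}$ be compact. There exist $\theta\in(0,\frac12)$, $e_0\in(0,\frac\theta2)$ and $\delta_0,C>0$ with the following property. Let $y$ be a strong solution of $y_t=\Delta f(y)-\ep^2\Delta^2y+g$ in $P_1=P_1(0,0)$. Suppose that $c\in I$, $0<\ep,A\leq e_0$ and
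\[
\fint_{P_1}W(y-c)\leq A,\qquad \fint_{P_1}g^2\leq e_0A .
\]
Suppose also that one of the following holds:
\begin{enumerate}
\item[(i)] $|c|\geq\frac32$;
\item[(ii)] $\fint_{B_\ep(x)}(y(t)-c)^2\leq\delta_0^2$ whenever $B_\ep(x)\subset B_1$ and $-1<t<0$.
\end{enumerate}
Then there is $c'$ with $|c'-c|\leq C\sqrt A$ and $\fint_{P_\theta}W(y-c')\leq\theta A$.
\end{lemma}
\begin{proof}
In this proof, $o(1)$ denotes quantities that tend to zero with $e_0$, uniformly in all other data. Put $v=y-c$ and $q=3cv^2+v^3$. At each time solve $\Delta G=g$ in $B_1$ with zero boundary values. Let $\psi$ solve
\[
\psi_t-f'(c)\Delta\psi+\ep^2\Delta^2\psi=(q+G)\mathbf 1_{P_1}\quad\text{in }\mathbb R^d\times(-1,0),\qquad \psi(-1)=0 .
\]
The fundamental solution is the convolution of a Gaussian and a biharmonic heat kernel, so its $L^1$-norm is bounded uniformly in time and $\ep$. As $|q|\leq CW(v)$,
\begin{equation}\label{psi1}
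\sup_t\|\psi(t)\|_{L^1}\leq C\sqrt{e_0A}.
\end{equation}

Put $w=\Delta\psi$ and $h=v-w$. Then $h_t-f'(c)\Delta h+\ep^2\Delta^2h=0$ in $P_1$, and the norm of $h$ in $L^2(-1,0;H^{-4}(B_1))$ is at most $C\sqrt A$. Since $f'\ge1/C$ on $I$, interior estimates for this equation are uniform in $\ep\le1$. Indeed, after multiplication by a cutoff, the Fourier transform bounds $\|h\|_{L^2H^{j+1}}+\ep\|h\|_{L^2H^{j+2}}$ on a smaller cylinder by $C(\|h\|_{L^2H^j}+\ep\|h\|_{L^2H^{j+1}})$ on a larger one. Iterating, we obtain
\begin{equation}\label{hbound}
|h|+|\nabla h|+|h_t|\leq C\sqrt A\ \text{ on }P_{3/4},\qquad \int_{P_{3/4}}W(w)\leq CA .
\end{equation}

For $j=2,4$ and any $\beta>0$, interior elliptic estimates and Ehrling's lemma give
\[
\|\nabla\psi\|_{L^j(B_{5/8})}\leq\beta\|w\|_{L^j(B_{3/4})}+C_\beta\|\psi\|_{L^1}.
\]
They also give $\|\nabla^2\psi\|_{L^2(B_{5/8})}\leq C(\|w\|_{L^2(B_{3/4})}+\|\psi\|_{L^1})$. With \eqref{psi1} and \eqref{hbound}, it follows that
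\begin{equation}\label{psi2}
\int_{P_{5/8}}W(|\nabla\psi|)=o(1)A,\qquad \int_{P_{5/8}}|\nabla^2\psi|^2\leq CA .
\end{equation}

In $P_{3/4}$ the equation for $\psi$ can be written as
\[
\psi_t=\mathcal N-\ep^2\Delta w+G',\qquad \mathcal N=f(c+h+w)-f(c+h),
\]
where $G'=G+3ch^2+h^3$ satisfies $\int_{P_{3/4}}G'^2\leq Ce_0A$. Let $\zeta$ be a cutoff that equals $1$ on $P_{1/2}$ and vanishes near the parabolic boundary of $P_{5/8}$. Test with $\operatorname{div}(\zeta^2\nabla\psi)=\zeta^2w+\nabla\zeta^2\cdot\nabla\psi$. Integration by parts gives, with all integrals over $P_{5/8}$,
\begin{align*}
\int\ep^2|\nabla(\zeta w)|^2+\zeta^2\mathcal Nw\leq{}& C\int|\nabla\psi|^2+|\mathcal N||\nabla\psi|+|G'|(|w|+|\nabla\psi|)\\
&+C\ep^2\int w^2+|\nabla^2\psi|^2 .
\end{align*}
For the term $\int\Delta w\,\nabla\zeta^2\cdot\nabla\psi$ we moved the Laplacian to the second factor and used $\int w\nabla\zeta^2\cdot\nabla w=-\frac12\int w^2\Delta\zeta^2$. Since $|\mathcal N|\leq C(|w|+|w|^3)$, H\"older's inequality with \eqref{hbound} and \eqref{psi2} shows that the right side is $o(1)A$.

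The left side is at least $C^{-1}\int\zeta^2W(w)$. In case (i) this follows from \eqref{monotone}. In case (ii) we have $\fint_{B_\ep}w^2\leq4\delta_0^2$ on the relevant balls when $e_0$ is small. Then \eqref{cubic} with $v=\zeta w$, summed over a cover of bounded overlap, absorbs the cubic term in \eqref{monotone}, provided $\delta_0$ is small in terms of $I$.

Thus $\int_{P_{1/2}}W(w)=o(1)A$. With $c'=c+h(0,0)$, \eqref{hbound} gives
\[
\fint_{P_\theta}W(y-c')\leq C\theta^2A+\theta^{-d-2}o(1)A .
\]
Choose first $\theta$ and then $e_0$.
\end{proof}

\begin{theorem}[Convergence of the strategy $\textbf{C}1$]\label{thm_upper}
Let $0\leq\sigma\leq\ep^4$ and $\gamma>0$. If $\kappa$ is sufficiently small, the state produced by $\textbf{C}1$ satisfies
\[
\limsup_{\ep\to0}\E\|y-\hy_*\|_Q^2\leq4\gamma^2 .
\]
\end{theorem}
\begin{proof}
Constants in this proof may depend on $\by|_D$, but not on $\kappa$ or on the radius $r_0$ below. It suffices to work on the event \eqref{good}, where $\sigma\|\xi\|_Q\leq\ep^3$. The source $g=u+\sigma\xi$ then satisfies $\fint_{P_r}g^2\leq C$ on every cylinder $P_r\subset D$ with $r\geq\ep$.

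Apply Lemma \ref{lem_decay} with a compact neighborhood $I$ of $\by(D)$. We choose $\delta_1\leq\delta_0/2$, then $r_0$, then $\kappa$, and finally $\ep$ sufficiently small. We require in particular that the $4r_0$-neighborhood of $D'$ lie in $D$. Let $D''$ be the closed $2r_0$-neighborhood of $D'$, and put $z=y-\by$. We claim that
\begin{equation}\label{bootstrap}
\fint_{B_\ep(x)}z(t)^2<\delta_1^2\qquad\text{for all }(x,t)\in D''.
\end{equation}

Suppose first that \eqref{bootstrap} is known for $t<t_0$. Write $z=z_\Omega+\widetilde z$, where the spatial mean satisfies $|z_\Omega|\leq C\ep^3$. Testing the equation for $z$ with $(-\Delta)^{-1}\widetilde z$ gives
\begin{equation}\label{Hminus}
\frac12\frac d{dt}\|\widetilde z\|_{-1}^2+\ep^2\|\nabla z\|^2+\int_\Omega(f(y)-f(\by))\widetilde z\leq C\sigma\|\xi\|\,\|\widetilde z\| .
\end{equation}
By \eqref{monotone}, $(f(y)-f(\by))z\geq cW(z)$ where $|\by|=2$. On the exceptional set of measure $\kappa$ it is at least $cW(z)-C$. On $D'$ it is at least $cW(z)-C|z|^3$, and by \eqref{cubic} the integral of the last term is at most $C\delta_1(\ep^2\|\nabla z\|^2+\|z\|^2)$. Fix $\delta_1$ so that this term is absorbed. Young's inequality disposes of the terms containing $z_\Omega$ and $\xi$, and we obtain
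\begin{equation}\label{global}
\int_0^{t_0}\!\!\int_\Omega W(z)\leq C(\kappa+\ep^6).
\end{equation}

Now suppose that \eqref{bootstrap} fails. By continuity and compactness there is a point of failure $(x_0,t_0)$ with least $t_0$, and then \eqref{global} holds. All cylinders below have vertex $(x_0,t_0)$ and lie in $D$. With $c_0=\by(x_0,t_0)$,
\[
\fint_{P_{r_0}}W(y-c_0)\leq Cr_0^2+Cr_0^{-d-2}(\kappa+\ep^6)\leq r_0 .
\]
Put $r_j=\theta^jr_0$. Rescaling $P_{r_j}$ to $P_1$ replaces $\ep$ by $\ep/r_j$ and $g$ by $r_j^2g$. As long as $r_j\geq\ep/e_0$, we apply Lemma \ref{lem_decay} with $A=r_j$. This gives inductively constants $c_j$ with
\[
\fint_{P_{r_j}}W(y-c_j)\leq r_j,\qquad |c_j-c_0|\leq C\sum_{i<j}\sqrt{r_i}\leq C\sqrt{r_0}.
\]
The hypotheses hold at each step when $r_0$ is small. We have $c_j\in I$ and $Cr_j^4\leq e_0r_j$. If $(x_0,t_0)\notin D'$, then $|c_0|=2$ and (i) holds. If $(x_0,t_0)\in D'$, then $P_{r_0}\subset D''$, and (ii) follows from \eqref{bootstrap} for $t<t_0$, because $\delta_1+C\sqrt{r_0}\leq\delta_0$. The iteration ends at a radius between $2\ep$ and $\ep/e_0$. Therefore $\fint_{P_{2\ep}}W(y-c_0)\leq Cr_0$.

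It remains to pass to the time $t_0$. Rescale $P_{2\ep}$ to $P_2$, put $v=y-c_0$, and test the equation with $\zeta^4v$, where $\zeta$ is a parabolic cutoff equal to $1$ on $P_1$. With $H(v)=\int_0^vrf'(c_0+r)\,dr$, the nonlinear term is
\[
-\int\zeta^4f'(y)|\nabla v|^2+\int H(v)\Delta\zeta^4\leq\int\zeta^4|\nabla v|^2+C\int_{B_2}W(v).
\]
The fourth order term is at most $-\frac12\int\zeta^4|\Delta v|^2+C\int_{B_2}(\zeta^2|\nabla v|^2+v^2)$. The gradient terms are absorbed by means of $\int\zeta^2|\nabla v|^2=-\int\zeta^2v\Delta v+\frac12\int v^2\Delta\zeta^2$. Integrating in time and scaling back,
\[
\fint_{B_\ep(x_0)}(y(t_0)-c_0)^2\leq C\fint_{P_{2\ep}}\big(W(y-c_0)+\ep^4g^2\big)\leq Cr_0 .
\]
Hence $\fint_{B_\ep(x_0)}z(t_0)^2\leq Cr_0<\delta_1^2$, a contradiction.

So \eqref{bootstrap} holds, and \eqref{global} is valid with $t_0=T$. Thus $\limsup\E\|y-\by\|_Q^2\leq C\kappa\leq\gamma^2$. Since $\|\by-\hy_*\|_Q\leq\gamma$, the theorem follows.
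\end{proof}

\begin{theorem}[Convergence of the optimal cost]\label{thm_main}
Let $d\in\{1,2\}$, let $y_0$ be smooth, let $\hy\in L^2(Q)$, and let $\xi$ satisfy \eqref{noise}. For every $\alpha\in(0,1]$, in the regime \eqref{regime},
\[
\lim V_\sigma(\ep,\lambda)=\frac12\int_0^T\!\!\int_\Omega\Big(\frac1{\sqrt3}-|\hy|\Big)_+^2dx\,dt .
\]
\end{theorem}
\begin{proof}
For fixed $\gamma$ and $\kappa$ the control $\textbf{C}1$ is bounded, and $\lambda\to0$. Theorem \ref{thm_upper} therefore gives $\limsup V_\sigma\leq\frac12(\|\hy_*-\hy\|_Q+2\gamma)^2$. Letting $\gamma\to0$ we get $\limsup V_\sigma\leq V_*$. Controls whose cost is within $\ep$ of the infimum then satisfy $\|u\|_Q^2\leq C/\lambda\leq C\ep^{\alpha-4}$. Theorem \ref{thm_lower} applied to them gives $\liminf V_\sigma\geq V_*$.
\end{proof}

\subsection{Crossing the barrier}
The lower bound rests on the fact that an almost stationary state with mean square below $\frac13$ is unstable. This can fail for a state that changes on the time scale $\ep^2$.

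\begin{theorem}[The strategy $\textbf{C}2$ crosses the barrier]\label{thm_osc}
Let $0\leq\hy\leq y_*$ and $\hy\not\equiv y_*$. There is $c_0>0$ such that, if $0<\lambda\leq c_0\ep^4$ and $0\le\sigma\leq\ep^4$, then
\[
\limsup_{\ep\to0}V_\sigma(\ep,\lambda)\leq V_*-c_0 .
\]
\end{theorem}
\begin{proof}
Let $a$ be given by \eqref{pattern}. Its space-time mean is $-\delta^2/32<0$. We first show that for a suitable $\delta>0$ the evolution operators of
\begin{equation}\label{floquet}
z_s=\Delta(az)-\Delta^2z
\end{equation}
are bounded in $L^2$, uniformly in time and over all tori whose periods are multiples of $4\pi$.

By the Bloch decomposition it suffices to consider $4\pi$-periodic $z$, with $\Delta$ replaced by $(\nabla+ik)^2$ and $k\in[-\frac14,\frac14]^d$. Let $U(k,\delta)$ be the evolution operator from $s=0$ to $s=2\pi$. It is analytic in $(k,\delta)$. For $\delta=0$ it multiplies the mode $e^{ij\cdot x}$, $j\in\frac12\mathbb Z^d$, by $\exp(-2\pi|k+j|^4)$. By perturbation theory \cite{Kato}, for $(k,\delta)$ near $(0,0)$ it has a simple eigenvalue $\Lambda(k,\delta)$ near $1$, and its powers are uniformly bounded on the complementary spectral subspace.

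Let $z$ be the solution starting from the eigenfunction, normalized by $\langle z(0)\rangle=1$, where $\langle\cdot\rangle$ is the spatial mean. It depends analytically on $(k,\delta)$. Averaging the equation gives $\langle z\rangle'=-|k|^2\langle az\rangle-|k|^4\langle z\rangle$. Hence
\[
\log\Lambda=-2\pi|k|^4-|k|^2\mathcal D,\qquad \mathcal D(k,\delta)=-\frac{\pi\delta^2}{16}+\delta\int_0^{2\pi}b\,\frac{\langle\omega z\rangle}{\langle z\rangle}\,ds .
\]
For $\delta=0$ the function $z$ is constant in space, so $\mathcal D/\delta^2$ extends continuously to $\delta=0$. For $k=0$ we have $\Lambda=1$ and $\langle z\rangle=1$. Then $z=1+\delta\zeta(s)\omega(x)+O(\delta^2)$, where $\zeta$ is the unique periodic solution of
\[
4\zeta'+\big(\tfrac14+\tfrac12\cos s\big)\zeta=-b .
\]
By the choice of $b$, this solution is $\zeta=1-\cos s$. Since $\langle\omega^2\rangle=d/2$ and
\[
\int_0^{2\pi}b\zeta\,ds=-\int_0^{2\pi}\big(\tfrac14+\tfrac12\cos s\big)(1-\cos s)^2ds=\frac\pi4,
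\]
the value of $\mathcal D/\delta^2$ at $(0,0)$ is $\frac{d\pi}8-\frac\pi{16}>0$. So there is $k_0>0$ such that $|\Lambda|\leq1$ for $|k|\leq k_0$ and all small $\delta$. For $|k|\geq k_0$ we have $\|U(k,0)\|\leq e^{-2\pi k_0^4}$, hence $\|U(k,\delta)\|\leq1$ for small $\delta$. This proves the uniform bound. We fix such a $\delta$.

Now apply $\textbf{C}2$ and work on the event \eqref{good}. In the stretched variables, $z=y-\by$ satisfies on $\T_L\times(0,S)$
\[
z_s+\Delta^2z-\Delta(f'(\by)z)=H:=\Delta(3\by z^2+z^3)+\ep^2\sigma\xi,\qquad z(0)=0 .
\]
For $s\geq1$ we have $f'(\by)=A_\ep a(\sqrt{A_\ep}\,x,A_\ep^2s)$, so the linear part is a rescaling of \eqref{floquet}. For all $s$ the function $\by$ is bounded in $C^2$. Duhamel's formula gives $\|z(s)\|\leq C\sqrt S\|H\|_{L^2(0,s;L^2)}$. Testing with $\Delta^2z$ gives
\[
\frac d{ds}\|\Delta z\|^2+\|\Delta z\|^2\leq C(\|z\|^2+\|H\|^2),
\]
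so the same bound holds for $Z(s)=\sup_{[0,s]}\|z\|_{H^2}$. The noise term has norm at most $C\ep^{1-d/2}\sigma\|\xi\|_Q\leq C\ep^{7/2}$ in $L^2(\T_L\times(0,S))$. Since $H^2$ is an algebra uniformly in $L$, we get $Z\leq C(\ep^{-2}Z^2+\ep^{5/2})$ as long as $Z\leq1$. By continuity $Z(S)\leq C\ep^{5/2}$. Hence $\E\|y-\by\|_Q^2\to0$.

Put $\beta=\delta^2/32$. As $\ep\to0$, the functions $\by^2$ and $\by$ converge weakly to the constants $y_*^2(1-A\beta)$ and $y_*(1-\frac12A\beta+O(A^2))$. Therefore
\[
\lim_{\ep\to0}\|\by-\hy\|_Q^2=2V_*-A\beta y_*\int_Q(y_*-\hy)+O(A^2).
\]
The integral is positive, so we can fix $A$ for which the limit is less than $2V_*$. Since $\lambda\|u\|_Q^2\leq Cc_0$, the theorem holds for small $c_0$.
\end{proof}

\begin{theorem}[Convergence of the strategy $\textbf{C}3$]\label{thm_feedback}
As $\lambda\to0$, $V_0(\ep,\lambda)\to0$ uniformly in $\ep\leq1$. If $\ep,\lambda\leq1$ and $\sigma\leq\ep^4$, there is a law \eqref{feedback} with
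\[
\E\Big[\tfrac12\|y-\hy\|_Q^2+\tfrac\lambda2\|u\|_Q^2\Big]\leq V_0(\ep,\lambda)+C\ep^2 .
\]
\end{theorem}
\begin{proof}
Smooth functions with $\by(0)=y_0$ are dense in $L^2(Q)$, and for each of them \eqref{ref} is bounded uniformly in $\ep$. This proves the first claim.

Choose $\bar u$ with noise-free cost at most $V_0+\ep^2$, and write $z=y-\by=z_\Omega+\widetilde z$. Then $|z_\Omega|\leq C\sigma\|\xi\|_Q$, and \eqref{Hminus} holds with the extra term $\ep^{-2}\|\widetilde z\|_{-1}^2$ on the left. We have $\ep^2\|\nabla z\|^2+\ep^{-2}\|\widetilde z\|_{-1}^2\geq2\|\widetilde z\|^2$. The product $(y^3-\by^3)\widetilde z$ is negative only where $z$ lies between $0$ and $z_\Omega$. Hence
\[
\int_\Omega(f(y)-f(\by))\widetilde z\geq-\|\widetilde z\|^2-Cz_\Omega^2(\|\by\|^2+z_\Omega^2).
\]
As $\|\by\|_Q\leq C$, integration gives $\E\|z\|_Q^2\leq C\sigma^2$, and so $\E\|u-\bar u\|_Q^2\leq C\ep^4$. The second claim follows, because $\lambda\|\bar u\|_Q^2\leq C$.
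\end{proof}

\begin{remark}
Theorem \ref{thm_lower} does not depend on how the control was obtained. In the regime \eqref{regime} it applies to every family with $\lambda\|u\|_Q^2$ bounded. This includes the minimizers of the noise-free problem, and any interpolated finite difference controls with that bound, however fine the mesh.
\end{remark}

\begin{remark}
The exponent $\alpha/2000$ has not been optimized. The restriction $d\leq2$ enters essentially through the last bound in \eqref{rho}.
\end{remark}

\section{Illustration}\label{Section4}
We evaluate \eqref{barrier} for three kinds of target. For the homogeneous mixture $\hy=0$ we get $V_*=T/6$. This holds even when $y_0=0$, although the noise-free problem then has the solution $u=0$ with cost zero. In the regime \eqref{regime} it is asymptotically optimal to move the mixture to the edge of the spinodal interval and keep it there.

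For the target $\hy=\cos(2\pi x)$ used in \cite{GM},
\[
V_*=\frac T\pi\Big(\frac56\arcsin\frac1{\sqrt3}-\frac2{\sqrt3}+\frac1{\sqrt2}\Big)\approx0.0208\,T .
\]
The strategy $\textbf{C}1$ approximates a profile that agrees with the cosine where $|\hy|\geq y_*$ and jumps between $\pm y_*$ at $x=\frac14$ and $x=\frac34$.

Finally, let $\hy=0.6$ on an arbitrary measurable subset of $Q$ and $\hy=-0.6$ on its complement. Then $V_*=0$, although both values are only metastable.

These statements are asymptotic. They make no prediction for the widths $\ep\geq0.05$ of the experiments in \cite{GM}.

\section{Conclusions}
In one and two dimensions, and in the regime \eqref{regime}, the optimal open-loop cost for the CH equation converges to half the squared distance from the target to the profiles that avoid the spinodal interval. Feedback removes this barrier. For nonnegative spinodal targets, oscillating controls of size $\ep^{-2}$ lower it, which shows that the exponent $4$ is sharp. We have not determined the limit for fixed $\lambda>0$, nor whether a positive barrier remains for $\lambda\ll\ep^4$.

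\end{document}
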